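# Sharp descent bounds for Bunch and Kaufman directions in Truncated Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Caliciotti, Fasano, Potra and Roma obtained gradient–related directions from the Bunch and Kaufman decomposition used in SYMMBK. They assume nonsingular Hessians, and their constants depend on the number of inner iterations and on small algorithmic tolerances. We give a direction, built from the same decomposition, whose bounds depend neither on these quantities nor on the dimension. In exact arithmetic, it is of sufficient descent for every symmetric Hessian and every truncation, and its cosine with the negative gradient is at least the preceding relative MINRES residual. For nonsingular Hessians we also bound its length and angle in terms of the extreme eigenvalue moduli. Among Lanczos procedures that reproduce the Conjugate Gradient iterates on positive definite systems, these bounds are best possible, the last one up to an additive constant.

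We then characterize the prescribed nonincreasing forcing sequences $\{\nu_h\}$ for which the method, with Armijo backtracking and no further safeguard, always gives $\liminf\|\nabla f(x_h)\|=0$ on functions of at least two variables with bounded level sets. The condition is $\sum\nu_h^2=\infty$ for $C^2$ functions, and $\sum\nu_h^{3/2}=\infty$ for locally Lipschitz Hessians.

**Keywords** Large scale optimization · Truncated Newton method · Bunch and Kaufman decomposition · Gradient–related directions · Forcing sequences

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f\in C^2(\mathbb R^n)$ need not be convex and its Hessian is accessed through products with vectors. A linesearch–based Truncated Newton method sets

$$x_{h+1}=x_h+\alpha_hp_h,\qquad h\ge1,\tag{1.2}$$

and obtains $p_h$ from some *inner iterations* of a Krylov method applied to

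$$\nabla^2f(x_h)\,p=-g_h,\qquad g_h=\nabla f(x_h).\tag{1.3}$$

Global convergence is usually derived from the following property, stated here in the form used in [4].

**Definition 1.1** The directions $p_h$ are *gradient–related* if there are constants $M,\sigma_1,\sigma_2>0$ such that, for all large $h$,

$$\|p_h\|\le M,\qquad g_h^Tp_h\le-\sigma_1\|g_h\|^{\sigma_2}.$$

On indefinite or nearly singular systems, the Conjugate Gradient (CG) method [12] does not provide this property by itself. Known remedies include:

- Stopping the inner iterations when a curvature test fails [8];
- Reversing the steps taken along directions of negative curvature [11];
- Modifying the Lanczos tridiagonal matrix when a pivot falls below a threshold, as in [17] and its recent extension [1];
- Shifting the Hessian and monitoring curvature inside CG [19] or MINRES [20].

Caliciotti, Fasano, Potra and Roma [4] combined sign reversal with SYMMBK [5], which avoids pivot breakdown through the Bunch and Kaufman decomposition [2,3]. Their main result [4, Proposition 3.2] states that the resulting *Reverse–Scheme* gives gradient–related directions when the iterates are bounded and the Hessians are nonsingular. The Lanczos process is stopped there when an off–diagonal entry falls below a fixed $\varepsilon$. The constant $M$ grows with $1/\varepsilon$ and with the number of inner iterations, while $\sigma_1$ is at most a safeguard parameter, equal to $10^{-10}$ in their experiments. The decomposition was later used to compute negative curvature directions [9].

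Here we determine the best constants that such a result can have. Write (1.3) as $Ad=b$, let $L\ge\|A\|$ be the bound used in the pivot test, and let $\theta$ be the angle between $b$ and the direction $p$ obtained after $k$ inner iterations. With its one parameter set to $1$, our scheme satisfies

$$b^Tp\ge\frac{\|b\|^2}{L},\qquad \cos\theta\ge\rho_{k-1}\tag{1.4}$$

for every symmetric $A$, where $\rho_{k-1}$ is the relative MINRES residual after $k-1$ steps. If the eigenvalues of $A$ have modulus at least $\mu>0$, it also satisfies

$$\|p\|\le\frac{L}{\mu^2}\|b\|,\qquad \tan\theta\le\frac{L}{2\mu}.\tag{1.5}$$

This is Theorem 3.2. No procedure that reproduces CG on positive definite systems can improve the constants in the first three bounds. For $L/\mu\ge8$, none can lower the fourth by more than $3$ (Proposition 3.5). With a suitable truncation rule and a rescaling of long directions, Definition 1.1 holds without any nonsingularity assumption (Corollary 3.3). We also prove a dimension–free length bound for the original Reverse–Scheme (Proposition 3.4).

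By (1.4), truncation itself controls the angle, so one may ask whether another safeguard is needed. Exact Newton directions with a linesearch can lead to a nonstationary point, as shown by Mascarenhas [16] and by Jarre and Toint [14]. Theorem 4.1 identifies the prescribed nonincreasing forcing sequences that exclude this failure for our method. To our knowledge, neither the optimal bounds nor this characterization has appeared before.

Section 2 collects preliminaries. Section 3 presents the scheme, its bounds and their sharpness. Section 4 treats global convergence, and Sect. 5 concludes.

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $e_1$ is the first unit vector.

## 2 Preliminaries

### 2.1 Truncated Newton method

The outer iterations are as follows.

> **Truncated Newton algorithm**
>
> **Data:** $x_1\in\mathbb R^n$, $\beta\in(0,1/2)$, forcing terms $\nu_h\in(0,1)$.
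>
> **For** $h=1,2,\ldots$
>
> 1. If $g_h=0$, stop.
> 2. Compute $p_h$ by inner iterations on (1.3), truncated with tolerance $\nu_h$.
> 3. Let $\alpha_h$ be the largest $\alpha\in\{1,\frac12,\frac14,\ldots\}$ with $f(x_h+\alpha p_h)\le f(x_h)+\beta\alpha g_h^Tp_h$, and apply (1.2).

**Assumption 2.1** The function $f$ is of class $C^2$ and the iterates lie in a compact set $\Omega$. The inner iterations use numbers $L_h>0$ with $\|\nabla^2f(x_h)\|\le L_h\le\bar L$.

### 2.2 Basics of the Lanczos process

Let $A$ be symmetric, possibly singular, let $b\ne0$, and let $L>0$ satisfy $L\ge\|A\|$. Put $\mathcal K_0=\{0\}$ and $\mathcal K_i=\mathrm{span}\{b,\ldots,A^{i-1}b\}$. Let $m$ be the first index with $\mathcal K_{m+1}=\mathcal K_m$.

Starting from $q_1=b/\|b\|$, the Lanczos process builds orthonormal bases $q_1,\ldots,q_i$ of the spaces $\mathcal K_i$ such that

$$Aq_i=\gamma_iq_{i-1}+\delta_iq_i+\gamma_{i+1}q_{i+1},\qquad 1\le i\le m.\tag{2.1}$$

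Here $\gamma_2,\ldots,\gamma_m>0$, $\gamma_1=\gamma_{m+1}=0$ and $q_0=q_{m+1}=0$. The tridiagonal matrix $T_k=(q_i^TAq_j)_{i,j\le k}$ has norm at most $L$, so $|\delta_i|,\gamma_i\le L$. We write

$$\rho_k=\min_{z\in\mathcal K_k}\frac{\|b-Az\|}{\|b\|},\qquad \mu=\min_{v\in\mathcal K_m,\ \|v\|=1}\|Av\|.$$

The sequence $\rho_k$ is nonincreasing, and $\mu$ is at least the smallest eigenvalue modulus of $A$.

### 2.3 Bunch and Kaufman decomposition

Let $\varphi=(1+\sqrt5)/2$ and $\eta=1/(\varphi L)$. The decomposition of $T_m$ uses consecutive pivots of order one or two. We denote by $\mathcal I\subseteq\{1,\ldots,m\}$ the set of indices at which a pivot begins. Start from $1\in\mathcal I$, $w_1=q_1$, $a_1=\delta_1$ and $c_1=\|b\|$. For $i\in\mathcal I$ there are two cases.

- If $i=m$ or $|a_i|>\eta\gamma_{i+1}^2$, then $a_i$ is a $1\times1$ pivot. If $i<m$, the next index in $\mathcal I$ is $i+1$, and
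$$w_{i+1}=q_{i+1}-\frac{\gamma_{i+1}}{a_i}w_i,\quad a_{i+1}=\delta_{i+1}-\frac{\gamma_{i+1}^2}{a_i},\quad c_{i+1}=-\frac{\gamma_{i+1}}{a_i}c_i.\tag{2.2}$$

- Otherwise $\begin{pmatrix}a_i&\gamma_{i+1}\\ \gamma_{i+1}&\delta_{i+1}\end{pmatrix}$ is a $2\times2$ pivot, with determinant $\Delta_i$. If $i+2\le m$, the next index in $\mathcal I$ is $i+2$, and
$$\begin{gathered}w_{i+2}=q_{i+2}+\frac{\gamma_{i+2}}{\Delta_i}(\gamma_{i+1}w_i-a_iq_{i+1}),\\ a_{i+2}=\delta_{i+2}-\frac{a_i\gamma_{i+2}^2}{\Delta_i},\qquad c_{i+2}=\frac{\gamma_{i+1}\gamma_{i+2}}{\Delta_i}c_i.\end{gathered}\tag{2.3}$$

Since $1-1/\varphi=1/\varphi^2$, every $2\times2$ pivot satisfies

$$|a_i|\le\gamma_{i+1}/\varphi,\qquad |\Delta_i|\ge\gamma_{i+1}^2/\varphi^2.\tag{2.4}$$

This is the standard pivot test. The modified test of [4], with a fixed parameter $\omega$, is the case $L=\|A\|/\omega$.

For $i\in\mathcal I$ the preceding pivots are nonsingular. Hence there is a unique $z_{i-1}\in\mathcal K_{i-1}$ with $b-Az_{i-1}\perp\mathcal K_{i-1}$. This is the SYMMBK iterate, and it is the CG iterate when $A\succ0$.

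The next lemma gathers essentially classical facts. Item (b) is the growth bound of [2], while (c) and (d) are forms of the relation between Galerkin and minimal residuals [6,12].

**Lemma 2.2** *For every $i\in\mathcal I$:*

*(a) $w_i\in q_i+\mathcal K_{i-1}$, $b^Tw_i=c_i\ne0$ and $Aw_i=a_iq_i+\gamma_{i+1}q_{i+1}$. Hence $w_i^TAw_i=a_i$, and $w_l^TAw_i=0$ for $l\in\mathcal I$, $l\ne i$;*

*(b) $|a_i|\le\varphi^2L$;*

*(c) $|c_i|=\|b-Az_{i-1}\|=\rho_{i-1}\|b\|\,\|w_i\|$;*

*(d) $\rho_{i-1}\|b\|\ge i^{-1/2}\min\{|c_l|:l\in\mathcal I,\ l\le i\}$.*

*Proof* Item (a) follows by induction from (2.1)–(2.3). At a $2\times2$ pivot one uses

$$A(\gamma_{i+1}w_i-a_iq_{i+1})=-\Delta_iq_{i+1}-a_i\gamma_{i+2}q_{i+2}.$$

For (b), the term subtracted from $\delta_{i+1}$ in (2.2) has modulus at most $1/\eta=\varphi L$. By (2.4), the corresponding term in (2.3) has modulus at most $\eta\varphi^2L^2=\varphi L$. Finally, $1+\varphi=\varphi^2$.

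For (c), the residual $b-Az_{i-1}$ is a multiple of $q_i$, and its product with $w_i$ is $c_i$. It therefore equals $c_iq_i$. Moreover, $A\mathcal K_{i-1}$ has dimension $i-1$, and by (a) its orthogonal complement in $\mathcal K_i$ is spanned by $w_i$. Thus the distance from $b$ to $A\mathcal K_{i-1}$ is $|c_i|/\|w_i\|$.

For (d), relations (2.2) and (2.3) give, respectively,

$$\frac{w_{i+1}}{c_{i+1}}=\frac{w_i}{c_i}+\frac{q_{i+1}}{c_{i+1}},\qquad \frac{w_{i+2}}{c_{i+2}}=\frac{w_i}{c_i}-\frac{a_i}{\gamma_{i+1}}\frac{q_{i+1}}{c_i}+\frac{q_{i+2}}{c_{i+2}}.$$

By (2.4), each of the $i$ Lanczos coordinates of $w_i/c_i$ has modulus at most $1/\min_l|c_l|$. Now apply (c). ∎

### 2.4 Basics of SYMMBK and of the Reverse–Scheme

SYMMBK adds $(c_i/a_i)w_i$ to its iterate at a $1\times1$ pivot, and $(c_i/\Delta_i)(\delta_{i+1}w_i-\gamma_{i+1}q_{i+1})$ at a $2\times2$ pivot. The Reverse–Scheme of [4] changes the sign of each ascent term. Since $b^Tq_{i+1}=0$, after any complete pivot its direction is

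$$p^R=\sum_{1\times1}\frac{c_i}{|a_i|}w_i+\sum_{2\times2}\frac{|\delta_{i+1}|}{|\Delta_i|}c_iw_i-\sum_{2\times2}\frac{\gamma_{i+1}c_i}{\Delta_i}q_{i+1}+\zeta q_1.\tag{2.5}$$

Here $0\le\zeta\le\bar\zeta$, where $\bar\zeta$ is the safeguard parameter, called $\phi$ in [4], that acts when the first pivot is $2\times2$.

## 3 Our proposal

The multipliers in (2.2)–(2.3) can be arbitrarily large, so we do not estimate the vectors $w_i$ through them. We work with the vectors $Aw_i$, each of which has at most two nonzero Lanczos coordinates. For $i\in\mathcal I$ define

$$\bar t_i=\frac1{\max\{|a_i|,\ \eta\gamma_{i+1}^2\}},\tag{3.1}$$

with $\bar t_i=1/L$ if $a_i=\gamma_{i+1}=0$. The maximum resembles the pivot rule of Gill and Murray [10], but here it does not alter the subsequent factorization.

> **Clipped–Scheme**
>
> **Data:** $C\ge1$, $p^{(0)}=0$, $G=0$.
>
> **For** $i=1,\ldots,m$
>
> - If $i\notin\mathcal I$, set $p^{(i)}=p^{(i-1)}$.
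> - If $i\in\mathcal I$, let $t_i$ be the largest $t\in[0,\bar t_i]$ such that $G+t(Aw_i)(Aw_i)^T\preceq CL\,I$. Add $t_i(Aw_i)(Aw_i)^T$ to $G$, and set $p^{(i)}=p^{(i-1)}+t_ic_iw_i$.

The matrix $G$ is never formed. Before step $i\in\mathcal I$ its range lies in $\mathcal K_i$. Put

$$\pi_i=\min\{v^T(CL\,I-G)v:\ v\in q_i+\mathcal K_{i-1}\}.$$

The condition on $t$ then reads $t(a_iu+\gamma_{i+1}u')^2\le\pi_iu^2+CL\,u'^2$ for all real $u,u'$. By the Cauchy–Schwarz inequality,

$$t_i=\min\Big\{\bar t_i,\ \Big(\frac{a_i^2}{\pi_i}+\frac{\gamma_{i+1}^2}{CL}\Big)^{-1}\Big\},$$

with the conventions $0/0=0$, $1/0=\infty$ and $1/\infty=0$. We have $\pi_1=CL$, and the next value of $\pi$ is again $CL$ after a $2\times2$ pivot or when $t_i=0$. Otherwise, for $i<m$, minimizing over $u$ with $u'=1$ gives

$$\pi_{i+1}=CL-\frac{t_i\gamma_{i+1}^2\pi_i}{\pi_i-t_ia_i^2}.$$

Thus $p^{(k)}$ requires $k$ products with $A$ and a fixed number of stored vectors.

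**Lemma 3.1** *(a) If $A\succ0$, then $p^{(k)}$ is the $k$th CG iterate for every $k\le m$ and $C\ge1$.*

*(b) For every symmetric $A$,*

$$\sum_{i\in\mathcal I}\bar t_i(Aw_i)(Aw_i)^T\preceq(3+\sqrt5)L\,I.\tag{3.2}$$

*In particular, $t_i=\bar t_i$ for all $i\in\mathcal I$ when $C\ge3+\sqrt5$.*

*Proof* (a) For $i<m$, the Gram matrix of $w_i,q_{i+1}$ in the $A$–inner product is positive definite. Hence $a_iL\ge a_i\delta_{i+1}>\gamma_{i+1}^2$. All pivots are therefore $1\times1$, and $\bar t_i=1/a_i$. Bessel's inequality in the same inner product gives

$$\sum_i\frac{(v^TAw_i)^2}{a_i}\le v^TAv\le L\|v\|^2.$$

So $t_i=1/a_i$ and $p^{(k)}=z_k$.

(b) The matrix in (3.2) vanishes on $\mathcal K_m^\perp$ and is tridiagonal in the Lanczos basis. Setting $\bar t_l=0$ for $l\notin\mathcal I$, its $l$th diagonal entry is

$$\bar t_la_l^2+\bar t_{l-1}\gamma_l^2\le\varphi^2L+\varphi L=(2+\sqrt5)L,$$

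by (3.1) and Lemma 2.2(b). Its entry $(l,l+1)$ has modulus $\bar t_l|a_l|\gamma_{l+1}\le\gamma_{l+1}$. Its off–diagonal part is thus dominated entrywise by the nonnegative matrix $(T_m-DT_mD)/2$, where $D=\mathrm{diag}((-1)^l)$. This last matrix has norm at most $L$, and (3.2) follows. ∎

For $C\ge3+\sqrt5$, the scheme therefore takes the same step as the Reverse–Scheme at every nonzero $1\times1$ pivot. The choice $C=1$ gives the best constants.

### 3.1 Gradient–related directions at every truncation

We can now state the main result.

**Theorem 3.2** *Let $A$ be symmetric, $b\ne0$, $L>0$, $L\ge\|A\|$, $C\ge1$ and $1\le k\le m$. Let $p=p^{(k)}$ be given by the Clipped–Scheme, and let $\theta$ be the angle between $p$ and $b$. Then*

$$b^Tp\ge\frac{\|b\|^2}{L},\qquad |p^TAp|\le b^Tp,\qquad \cos\theta\ge\rho_{k-1}.\tag{3.3}$$

*If $\mu>0$, in particular if $A$ is nonsingular, then also*

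$$\|p\|\le\frac{CL}{\mu^2}\|b\|,\qquad \tan\theta\le\frac{\sqrt C\,L}{2\mu}.\tag{3.4}$$

*Proof* All sums run over $i\in\mathcal I$, $i\le k$. Put $P=\sum t_iw_iw_i^T$, so that

$$p=Pb,\qquad b^Tp=\sum t_ic_i^2,\qquad APA\preceq CL\,I.$$

We have $\bar t_1\ge1/L$ and $L^{-1}(Aq_1)(Aq_1)^T\preceq L\,I$. Hence $t_1\ge1/L$, which gives the first inequality in (3.3).

By conjugacy, $p^TAp=\sum t_i^2a_ic_i^2$. Since $t_i|a_i|\le1$, the second inequality follows. The third follows from Lemma 2.2(c):

$$\|p\|\le\sum t_i|c_i|\,\|w_i\|=\sum\frac{t_ic_i^2}{\rho_{i-1}\|b\|}\le\frac{b^Tp}{\rho_{k-1}\|b\|}.$$

Now let $\mu>0$. Every $v\in\mathcal K_m$ can be written as $v=Au$ with $u\in\mathcal K_m$ and $\|u\|\le\|v\|/\mu$. Then $v^TPv=u^TAPAu\le CL\|v\|^2/\mu^2$. Since $P$ vanishes on $\mathcal K_m^\perp$,

$$0\preceq P\preceq\Lambda I,\qquad \Lambda=CL/\mu^2.\tag{3.5}$$

This bounds $\|p\|$.

For the angle, put $P'=P-t_1q_1q_1^T$ and $t'=q_1^TP'q_1$. We have $0\preceq P'\preceq\Lambda I$, so $\|P'q_1\|^2\le\Lambda t'$. The vectors $Pq_1$ and $P'q_1$ have the same component orthogonal to $q_1$. Therefore

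$$\tan\theta\le\frac{\sqrt{\Lambda t'}}{t_1+t'}\le\frac12\sqrt{\frac{\Lambda}{t_1}}\le\frac{\sqrt C\,L}{2\mu}.\qquad∎$$

The cosine between $b$ and a single MINRES residual equals the relative norm of that residual. This fact is used for nonpositive curvature directions in [15] and [20, Lemma 3.4]. The last bound in (3.3) extends it to the whole accumulated direction.

We consider two truncation rules. The inner iterations stop at the first $k\ge1$ such that either $k=m$, or $k+1\in\mathcal I$ and the chosen test holds:

$$\text{(R)}\quad |c_{k+1}|\le\nu_h\|b\|,\qquad\qquad \text{(M)}\quad |c_{k+1}|\le\nu_h\|b\|\,\|w_{k+1}\|.$$

By Lemma 2.2(c), (R) is the usual residual test on the SYMMBK iterate, and (M) means $\rho_k\le\nu_h$. Apply (3.3) and Lemma 2.2(d) at the last index of $\mathcal I$ not exceeding $k$. The angle $\theta_h$ between $p_h$ and $-g_h$ then satisfies

$$\cos\theta_h\ge\nu_h\ \text{ under (M)},\qquad \cos\theta_h\ge\nu_h/\sqrt k\ \text{ under (R)}.\tag{3.6}$$

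If $A\succ0$, then $\mu\|w_i\|^2\le a_i\le L$. In that case (M) yields an inexact Newton step in the sense of [7], with forcing term at most $\nu_h\sqrt{L/\mu}$.

**Corollary 3.3** *Let Assumption 2.1 hold, let $\bar g=\max_\Omega\|\nabla f\|$, and compute $p_h$ by the Clipped–Scheme.*

*(a) If all eigenvalues of all matrices $\nabla^2f(x_h)$ have modulus at least $\bar\mu>0$, then, for arbitrary truncations, Definition 1.1 holds with $M=C\bar L\bar g/\bar\mu^2$, $\sigma_1=1/\bar L$ and $\sigma_2=2$.*

*(b) For arbitrary Hessians, use (M) with $\nu_h\ge\min\{\bar\nu,\|g_h\|\}$ for some $\bar\nu>0$, and fix any $M>0$. Then the directions $\min\{1,M/\|p_h\|\}\,p_h$ satisfy Definition 1.1 with $\sigma_1=\min\{1/\bar L,\,M,\,M\bar\nu/\bar g\}$ and $\sigma_2=2$.*

*Proof* Item (a), and item (b) when $\|p_h\|\le M$, follow from Theorem 3.2. If $\|p_h\|>M$, then by (3.6) the rescaled direction has directional derivative at most $-M\|g_h\|\min\{\bar\nu,\|g_h\|\}$. ∎

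Nonsingularity at each iterate cannot by itself replace the uniform bound in (a) or the rescaling in (b). Already for $n=1$ and $A=\delta>0$, both schemes return $b/\delta$, which is unbounded as $\delta\to0$. The same reservation applies to the length estimate of [4], whose lower bound on the pivots does not cover a final $1\times1$ pivot.

Our argument also removes $k$ and $\varepsilon$ from that estimate, with no change to the Reverse–Scheme.

**Proposition 3.4** *If $\mu>0$, the direction (2.5) satisfies $\|p^R\|\le12L\|b\|/\mu^2+\bar\zeta$ after every complete pivot.*

*Proof* By (2.4), the coefficients of $c_iw_i$ in (2.5) lie in $[0,\varphi\bar t_i]$. By (3.2) and the argument leading to (3.5), the first two sums together have norm at most

$$\varphi(3+\sqrt5)L\|b\|/\mu^2<8.5\,L\|b\|/\mu^2.$$

Choose $d$ with $Ad=b$ and $\|d\|\le\|b\|/\mu$, so that $c_i=d^TAw_i$. The vectors $Aw_i$ belonging to different $2\times2$ pivots are orthogonal, and $\|Aw_i\|^2\le(1+\varphi^{-2})\gamma_{i+1}^2$. By (2.4) and Bessel's inequality, the squared norm of the third sum is at most

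$$\varphi^4\sum_{2\times2}\frac{c_i^2}{\gamma_{i+1}^2}\le\varphi^4(1+\varphi^{-2})\|d\|^2\le\Big(\frac{3.1\,\|b\|}{\mu}\Big)^2.$$

The claim follows because $\mu\le L$. ∎

### 3.2 Sharpness of the bounds

Call a procedure *CG–consistent* if its $k$th direction is determined by $b$, $L$ and $Aq_1,\ldots,Aq_k$, and equals the $k$th CG iterate whenever $A\succ0$ and $\|A\|\le L$. The Clipped–Scheme is CG–consistent by Lemma 3.1(a).

**Proposition 3.5** *For every CG–consistent procedure:*

*(a) the equality $b^Tp=\|b\|^2/L$ occurs;*

*(b) for every $\rho\in(0,1)$ there are systems with $k=2$, $\rho_1=\rho$ and $\cos\theta$ arbitrarily close to $\rho$;*

*(c) for all $0<\mu<L$ there are systems with eigenvalues $\pm\mu$ for which $\|p\|/\|b\|$ is arbitrarily close to $L/\mu^2$;*

*(d) for every $\kappa\ge8$ there is a system with eigenvalue moduli in $[L/\kappa,L]$ for which $\tan\theta\ge\kappa/2-3$.*

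*Proof* Take $b=e_1$ throughout. For (a), take $A=L\,I$.

For (b), take $A=\begin{pmatrix}1&\tau\\ \tau&\tau^2+\epsilon\end{pmatrix}$ with $\epsilon>0$ and $\tau/\sqrt{1+\tau^2}=\rho$. Then $\rho_1=\rho$ and $z_2=e_1+(\tau/\epsilon)(\tau,-1)^T$. Let $\epsilon\to0$.

For (c), let $\mu^2/L<\delta<\mu$ and $\gamma=\sqrt{\mu^2-\delta^2}$, and put

$$A=\begin{pmatrix}\delta&\gamma\\ \gamma&-\delta\end{pmatrix},\qquad A'=\begin{pmatrix}\delta&\gamma\\ \gamma&L-\gamma^2/(L-\delta)\end{pmatrix}.$$

The eigenvalues of $A$ are $\pm\mu$. Those of $A'$ are $L$ and $(L\delta-\mu^2)/(L-\delta)\in(0,L)$. Since $Ae_1=A'e_1$, the first direction is $e_1/\delta$ for both matrices. Let $\delta\downarrow\mu^2/L$.

For (d), choose $\tau\in(0,1/2]$ with $\kappa=(1+2\tau)^2/\tau$, and let $L=1+2\tau$. Put

$$A=\begin{pmatrix}1&\tau&0\\ \tau&2\tau^2&\tau\\ 0&\tau&0\end{pmatrix},\qquad\text{so that}\qquad A^{-1}=\begin{pmatrix}1&0&-1\\ 0&0&1/\tau\\ -1&1/\tau&-1\end{pmatrix}.$$

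Absolute row sums give $\|A\|\le L$ and $\|A^{-1}\|\le2+1/\tau=\kappa/L$. Replacing the last diagonal entry of $A$ by $1+\tau$ gives a matrix of norm at most $L$ with positive pivots $1,\tau^2,\tau$. This change does not affect the first two Lanczos products. Hence the second direction for $A$ is $z_2=(2,-1/\tau,0)^T$, and

$$\tan\theta=\frac1{2\tau}=\frac{\kappa-4-4\tau}{2}\ge\frac\kappa2-3.\qquad∎$$

## 4 Global convergence without safeguards

We now use the Clipped–Scheme, with rule (R) or (M), in the algorithm of Sect. 2.1. The directions are not rescaled. There is no shift, fixed curvature threshold or Lanczos tolerance.

Let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^n$ with bounded level sets. A *modulus* is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(t)/t$ is nonincreasing and $\psi(0+)=0$. Let $\mathcal F_\psi$ consist of those $f\in\mathcal F$ for which, on each bounded set, there is a constant $H$ with

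$$\|\nabla^2f(x)-\nabla^2f(x')\|\le H\psi(\|x-x'\|).$$

A modulus is continuous, so the equation $s\,\psi(s)=\nu$ has a unique solution $s(\nu)$ for each $\nu>0$. Monotonicity of $\psi$ gives

$$\min\{1,K\}\,s(\nu)\le s(K\nu)\le\max\{1,K\}\,s(\nu),\qquad K>0.\tag{4.1}$$

We call the method *globally convergent* on a class if, for every $f$ in the class, every $x_1$ and every $\{L_h\}$ as in Assumption 2.1, it either stops or gives $\liminf\|g_h\|=0$.

**Theorem 4.1** *Let $n\ge2$, $C\ge1$ and $\beta\in(0,1/2)$. Let $\{\nu_h\}\subset(0,1)$ be a prescribed nonincreasing sequence. Under either truncation rule:*

*(a) the method is globally convergent on $\mathcal F_\psi$ if and only if $\sum_h\nu_hs(\nu_h)=\infty$;*

*(b) the method is globally convergent on $\mathcal F$ if and only if $\sum_h\nu_h^2=\infty$.*

*When the relevant series converges, the class contains a function for which, from some $x_1$, the iterates converge to a nonstationary point although every $\nabla^2f(x_h)$ is positive definite.*

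For locally Hölder Hessians with exponent $\vartheta\in(0,1]$, the condition in (a) is $\sum\nu_h^{(2+\vartheta)/(1+\vartheta)}=\infty$. In the Lipschitz case it is $\sum\nu_h^{3/2}=\infty$.

### 4.1 Proof of sufficiency

The argument is of Zoutendijk type [18]. Let $f\in\mathcal F_\psi$, and suppose that $\|g_h\|\ge\epsilon>0$ for all $h$. The iterates lie in a compact level set $\Omega$. By (3.3), a unit step decreases $f$ by at least $\beta\epsilon^2/\bar L$. Hence $\alpha_h<1$ for all large $h$.

For such $h$, the step $t=2\alpha_h\le1$ was rejected. Its trial point is $2x_{h+1}-x_h$, so all these trial segments lie in one ball. Let $H>0$ be a constant for that ball, and put $\ell=t\|p_h\|$. Taylor's formula and the second inequality in (3.3) give

$$-\beta t|g_h^Tp_h|<-t|g_h^Tp_h|+\frac{t^2}{2}|g_h^Tp_h|+\frac H2\ell^2\psi(\ell).$$

Using $t\le1$ and (3.6), we obtain

$$H\ell\,\psi(\ell)>(1-2\beta)\|g_h\|\cos\theta_h\ge(1-2\beta)\,\epsilon\,\nu_h/\sqrt n.$$

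By (4.1), $\ell\ge c\,s(\nu_h)$ with $c>0$ independent of $h$. The accepted step therefore gives

$$f(x_h)-f(x_{h+1})\ge\frac{\beta\ell}{2}\|g_h\|\cos\theta_h\ge\frac{\beta c\,\epsilon}{2\sqrt n}\,\nu_hs(\nu_h).$$

Since $f$ is bounded below, $\sum\nu_hs(\nu_h)<\infty$. This proves sufficiency in (a).

The argument did not use $\psi(0+)=0$. It applies to every $f\in\mathcal F$ with $\psi\equiv1$ and $s(\nu)=\nu$, which proves sufficiency in (b). ∎

### 4.2 Proof of necessity

We first reduce (b) to (a). If $\sum\nu_h^2<\infty$, choose $1\le K_h\to\infty$ with $\sum K_h\nu_h^2<\infty$, and put

$$\psi(t)=\sup_hK_h^{-1}\min\{1,t/\nu_h\}.$$

This is a modulus, and $s(\nu_h)\le K_h\nu_h$. Hence $\sum\nu_hs(\nu_h)<\infty$, while $\mathcal F_\psi\subset\mathcal F$.

Now let $\psi$ be any modulus with $\sum\nu_hs(\nu_h)<\infty$. In particular $\nu_h\to0$. We construct

$$f_0(\xi,y)=\tfrac12\xi^2+\Phi(y)$$

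so that the iterates oscillate in $y$ while $\xi$ stays at least $1/2$. For $n>2$, add half the squared norm of the remaining variables, which stay at zero.

**Step 1: the intended iterates.** For $j\in\mathbb Z$ put $r_j=2^{-j}$ and $\lambda_j=r_j\psi(r_j)/256$. Then $2\le\lambda_j/\lambda_{j+1}\le4$. Let

$$N_j=1+\#\{h:\lambda_{j+1}\le4\nu_h<\lambda_j\}.$$

An index $h$ counted here satisfies $\lambda_j\le16\nu_h$. By (4.1), it also satisfies $r_j=s(256\lambda_j)\le4096\,s(\nu_h)$. Hence $\sum_{j\ge0}N_j\lambda_jr_j<\infty$.

Let $\bar\alpha_j$ be the power of two in $[32\lambda_jr_j,\,64\lambda_jr_j)$. Choose $J\ge0$ such that

$$\lambda_J\le\tfrac1{16},\qquad \sum_{j\ge J}N_j\bar\alpha_j\le\tfrac12.\tag{4.2}$$

Let $h_0$ be the first index with $4\nu_{h_0}<\lambda_J$. Divide the indices $h\ge h_0$ into consecutive *stages* $j=J,J+1,\ldots$ of lengths $N_j$, and denote by $j(h)$ the stage of $h$. Since $\{\nu_h\}$ is nonincreasing,

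$$4\nu_h<\lambda_{j(h)}.\tag{4.3}$$

Put $d_j=r_j/(10N_j)$. If $h$ has position $l\in\{0,\ldots,N_j-1\}$ in stage $j$, set

$$u_h=1.3\,r_j-l\,d_j\in(1.2\,r_j,\,1.3\,r_j],\qquad \epsilon_h=\frac{\bar\alpha_j\lambda_j}{u_h+u_{h+1}}.$$

We have $0<\epsilon_h\le\bar\alpha_j\lambda_j/r_j$. By (4.2) and the monotonicity of $\psi(t)/t$, this gives

$$\epsilon_h\le64\lambda_j^2\le\tfrac14,\qquad \epsilon_h\le\frac{\psi(r_j)}{512N_j}\le\psi(d_j).\tag{4.4}$$

Finally, set $\xi_{h_0}=1$, $\xi_{h+1}=(1-\bar\alpha_{j(h)})\xi_h$ and $x_h=(\xi_h,(-1)^hu_h)$. By (4.2), $1/2\le\xi_h\le1$.

**Step 2: the function.** Fix nonnegative $C^\infty$ functions $\chi_0,\chi_1,\chi_2$ such that:

- $\chi_0$ is nondecreasing, equals $0$ on $(-\infty,3/2]$ and equals $1$ on $[2,\infty)$;
- $\chi_1$ has support in $(1,3/2)$, and $\chi_1(t)=t-1$ on $[1.1,1.4]$;
- $\chi_2$ has support in $(-1/2,1/2)$, and $\chi_2(t)=t^2/2$ near $0$.

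Define

$$W(y)=\sum_{j\in\mathbb Z}256\lambda_jr_j\,\chi_0\Big(\frac{|y|}{r_j}\Big),$$

$$\Phi(y)=W(y)+\sum_{j\ge J}\lambda_jr_j\,\chi_1\Big(\frac{|y|}{r_j}\Big)+\sum_{h\ge h_0}\epsilon_hd_{j(h)}^2\,\chi_2\Big(\frac{|y|-u_h}{d_{j(h)}}\Big).$$

The function $W$ is nondecreasing in $|y|$ and constant on each interval $[r_j,1.5r_j]$. Moreover,

$$W(2r_j)-W(r_j)=256\lambda_jr_j.\tag{4.5}$$

Thus $W$ is coercive, and so is $\Phi\ge W$. For $h$ in stage $j$,

$$\Phi(u_h)=W(r_j)+\lambda_j(u_h-r_j),\qquad \Phi'(u_h)=\lambda_j,\qquad \Phi''(u_h)=\epsilon_h.\tag{4.6}$$

We next check regularity, writing $c$ for constants that depend only on $\chi_0,\chi_1,\chi_2$. On $[r_j,2r_j]$ we have $|\Phi^{(i)}|\le c\,r_j^{2-i}\psi(r_j)$ for $i=0,1,2$. Hence $\Phi\in C^2(\mathbb R)$ and $\Phi''(0)=0$.

On $y>0$, the second derivative of each summand has the form $B\chi''((y-y_0)/d)$, where $\chi\in\{\chi_0,\chi_1,\chi_2\}$ and $0\le B\le\psi(d)$. For the last sum this is (4.4). Between two points at distance $t$, such a function varies by at most

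$$c\,\psi(d)\min\{1,t/d\}\le c\,\psi(t).$$

Within each of the three sums, these second derivatives have disjoint supports. So at most six of them contribute to $\Phi''(y)-\Phi''(y')$. Since $\Phi''$ is even and continuous, we conclude that $f_0\in\mathcal F_\psi$.

**Step 3: the direction.** Fix $h$ in stage $j$, and write $\alpha=\bar\alpha_j$. By (4.6), the gradient at $x_h$ is $(\xi_h,(-1)^h\lambda_j)$ and the Hessian is $\mathrm{diag}(1,\epsilon_h)\succ0$. The number $\rho_1$ is the sine of the angle between $b$ and $Ab$. By (4.2)–(4.4),

$$\rho_1=\frac{\xi_h\lambda_j(1-\epsilon_h)}{\sqrt{\xi_h^2+\lambda_j^2}\,\sqrt{\xi_h^2+\epsilon_h^2\lambda_j^2}}\ge\frac{\lambda_j}{4}>\nu_h.$$

Neither rule stops at $k=1$. By Lemma 3.1(a), $p_h$ is the Newton direction $-(\xi_h,(-1)^h\lambda_j/\epsilon_h)$. The definition of $\epsilon_h$ gives $x_h+\alpha p_h=x_{h+1}$.

**Step 4: the steplength.** Relations (4.5)–(4.6) give $\Phi(u_{h+1})\le\Phi(u_h)$, both within a stage and between stages. Hence

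$$f_0(x_h)-f_0(x_{h+1})\ge\alpha(1-\alpha/2)\xi_h^2\ge\tfrac34\alpha\xi_h^2.$$

Since $\lambda_jr_j\le\alpha/32$ and $\xi_h^2\ge1/4$,

$$-\alpha g_h^Tp_h=\alpha\xi_h^2+\lambda_j(u_h+u_{h+1})\le\alpha\xi_h^2+2.6\,\lambda_jr_j\le\tfrac32\alpha\xi_h^2.$$

Thus $\alpha$ passes the Armijo test.

Consider now a larger trial step $2^i\alpha\le1$, with $i\ge1$. The second coordinate of the trial point satisfies

$$|y|=(2^i-1)u_h+2^iu_{h+1}\ge(2^i-1)r_j+2^{i-1}r_j\ge2^ir_j.$$

By (4.5)–(4.6),

$$\Phi(y)-\Phi(u_h)\ge W(2^ir_j)-W(r_j)-\lambda_jr_j\ge(256\cdot4^{i-1}-1)\lambda_jr_j>2^i\alpha.$$

The term $\xi^2/2$ decreases by at most $2^i\alpha$. So $f_0$ increases and the trial step is rejected. Therefore $\alpha_h=\alpha$.

Once the algorithm is at $x_{h_0}$ at iteration $h_0$, it generates the intended sequence. The limit is $(\xi_\infty,0)$ with $\xi_\infty\ge1/2$, which is not stationary.

**Step 5: the first iterations.** If $h_0>1$, put $F=f_0(x_{h_0})$ and choose distinct points $x_1,\ldots,x_{h_0-1}$ where $f_0>F$. Choose $\tau>0$ such that $\tau\|x_{h+1}-x_h\|^2\le1$ for all $h<h_0$, and set

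$$Q_h(x)=F+h_0-h+\frac\tau2\big(\|x-x_{h+1}\|^2-\|x_h-x_{h+1}\|^2\big).$$

Take disjoint closed balls around these points on which $f_0>F$ and $Q_h>F$. Inside the $h$th ball, use a smooth cutoff to replace $f_0$ by a convex combination of $f_0$ and $Q_h$ that equals $Q_h$ near $x_h$. The resulting function $f$ belongs to $\mathcal F_\psi$.

For $h<h_0$, the Hessian at $x_h$ is $\tau I$ and the direction is $x_{h+1}-x_h$. The unit step decreases $f$ by $1$ and is accepted. Thus the algorithm reaches $x_{h_0}$ at iteration $h_0$. The later iterations are unaffected, because $f=f_0$ near the set $\{f_0\le F\}$ and $f>F$ outside that set. This completes the proof of Theorem 4.1. ∎

For example, $\nu_h=(h+1)^{-1/2}$ gives global convergence on all of $\mathcal F$. The choice $\nu_h=(h+1)^{-2/3}$ gives it for locally Lipschitz Hessians, but not on all of $\mathcal F$. The choice $\nu_h=1/(h+1)$ can fail even for locally Lipschitz Hessians.

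Since all Hessians along the constructed sequence are positive definite, the same failures occur for unsafeguarded Newton–CG. They do not contradict results for methods with a fixed curvature threshold or Lanczos tolerance, such as [4,8].

## 5 Conclusions

The standard Bunch and Kaufman pivot test suffices to build directions of sufficient descent for every symmetric Hessian and every truncation. For nonsingular Hessians, one additional scalar recurrence gives the optimal length bound among CG–consistent procedures, and the optimal bound on $\tan\theta$ up to an additive constant. For arbitrary Hessians the truncation rule controls the angle, and Theorem 4.1 states how fast prescribed nonincreasing forcing terms may decay before another safeguard is needed.

Our analysis assumes exact arithmetic and an upper bound on the Hessian norm, and we report no numerical experiments. The effect of lost orthogonality and the best practical value of $C$ remain to be studied.
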